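# Leptokurtic Shocks Identify Dense Interaction and Covariance Matrices from Cross-Sectional Compositional Data under Linear Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for estimating the basis covariance of compositional data rely on sparsity and treat excess kurtosis as a nuisance. We show that, in a standard model of community dynamics, excess kurtosis can replace sparsity and can also reveal who affects whom. The log-abundances of $p\ge3$ taxa follow a stationary linear system with a strongly connected interaction network. The system is driven by independent leptokurtic Lévy shocks with finite fourth moments, and one composition is observed per subject. We prove that the interaction matrix is identified up to the unit of time, for all such shocks, if and only if it preserves none of $p+1$ explicit subspaces. The matrix may be dense and asymmetric, and the shock laws are unknown. If $p\ge5$ and no $p-2$ row sums coincide, the joint law of the absolute abundances is identified up to a common unit, and the basis covariance is identified exactly. Both conclusions fail for Gaussian shocks. For fixed $p$, a known compact parameter set and one further generic assumption, we estimate both matrices at the rate $n^{-1/2}$ and recover their signs.

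## 1 Introduction

Sequencing measures the proportions of microbial taxa, whereas ecological questions concern their absolute abundances. The usual target is the basis covariance $\Omega_0$, the covariance matrix of the latent log-abundances. Log-ratios determine only the centered log-ratio covariance $\Gamma_0$ (Aitchison, 1982). Without further structure, $\Omega_0$ cannot be estimated consistently (Nixon et al., 2022).

The structure normally imposed is sparsity (Friedman and Alm, 2012; Fang et al., 2015). Cao, Lin and Li (2019) showed that $\Gamma_0$ approximates a sparse $\Omega_0$ as the dimension grows. He, Liu, Zhang and Zhou (2020), whose paper is our starting point, documented strong excess kurtosis in gut microbiome data. They extended the thresholding theory to finite fourth moments by median-of-means. Molstad, Ekvall and Suder (2024) estimate a sparse $\Omega_0$ directly, and Zhang, Wang and Lin (2023) treat a sparse inverse.

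Two questions remain. The first is whether a dense $\Omega_0$ can be learned when the number of taxa is fixed. The second concerns interpretation. He et al. (2020) read negative and positive correlations as competition and cooperation. These are directed effects, and even the true covariance does not determine them.

We answer both questions in the stochastic Gompertz model, in which log-abundances obey a linear differential equation with random shocks. A shock to one taxon spreads through the community along a curve determined by the interaction matrix. A cross-section contains the remains of shocks of every age. For Gaussian shocks these remains merge into a covariance matrix. We show that, when the shocks have jumps, the individual curves can be recovered from compositions, together with their time parametrizations up to scale. The curves then determine the interactions, including the part that normalization appears to remove.

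For strongly connected networks and independent leptokurtic shocks with finite fourth moments, we obtain the following results.

1. Theorem 4.1 characterizes, for every $p\ge3$, the interaction matrices that are identified up to time scale for all such shocks. The exceptions are listed explicitly. Corollary 4.1 allows hidden common causes.
2. Theorem 4.2 identifies $\Omega_0$, and the law of the basis up to a common unit, when $p\ge5$ and no $p-2$ row sums coincide.
3. Theorem 4.3 gives root-$n$ estimators and sign recovery for fixed $p$, over a compact parameter set and under one more generic assumption.

The closest work concerns fully observed systems. Varando and Hansen (2020) and Dettling et al. (2023) study recovery of a drift matrix from the stationary covariance under graph restrictions. Recke and Hansen (2026) obtain generic identifiability from higher cumulants under non-Gaussian noise. In our setting the system is only partly observed, the observed part has no closed dynamics, and the criterion covers every strongly connected matrix.

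Identification through non-Gaussianity is the principle of independent component analysis (Comon, 1994; Shimizu et al., 2006), which Muehlmann et al. (2020) apply to log-ratios. Remien, Eckwright and Ridenhour (2021) study identifiability of interactions from time series of relative abundances. Our main new tool is a linear independence theorem for measures carried by the response curves, Lemma A.2.

Throughout, $e_1,\dots,e_p$ is the standard basis and $\mathbf 1$ is the vector of ones. We put $G=I-\mathbf 1\mathbf 1^\top/p$ and $\mathcal H=\mathbf 1^\perp$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. A matrix is *stable* if its eigenvalues have positive real parts. It is *irreducible* if it preserves no nonzero proper coordinate subspace, that is, if its directed graph is strongly connected. Constants $c,C$ may change between lines.

Section 2 describes the model and Section 3 defines the estimators. Section 4 states the results and Section 5 discusses their limits. The main proofs are in the Appendix.

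## 2 Preliminaries

Let $Z$ be the vector of absolute abundances, $Y=\log Z$, and $X=Z/\sum_jZ_j$ the observed composition. Observing $X$ is equivalent to observing $W=G\log X=GY$. Put $\Omega_0=\operatorname{Cov}(Y)$ and $\Gamma_0=G\Omega_0G$.

We use the continuous-time version of the community model of Ives et al. (2003),
$$
dY(t)=-A_0\{Y(t)-\mu\}\,dt+dL(t). \tag{2.1}
$$
Here $A_0$ is stable, and $L_1,\dots,L_p$ are independent centered Lévy processes with finite fourth moments. Taxon $j$ inhibits taxon $i$ if $(A_0)_{ij}>0$ and promotes it if $(A_0)_{ij}<0$.

Each subject contributes one draw from the stationary law, which is the law of
$$
Y=\mu+\int_0^\infty e^{-tA_0}\,dL(t) \tag{2.2}
$$
(Sato and Yamazato, 1984). Replacing $(A_0,L(t))$ by $(sA_0,L(st))$ with $s>0$ preserves this law. Thus $A_0$ can be identified at best up to a positive factor.

Let $\nu_j$ be the Lévy measure of $L_j$ and $\sigma_j^2=\operatorname{Var}L_j(1)$. Define
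$$
\psi_j(z)=-\log|Ee^{izL_j(1)}|,\qquad \phi(v)=Ee^{iv^\top W},\qquad \Psi(v)=-\log|\phi(v)|,\quad v\in\mathcal H .
$$
For stable $A$ and functions $f=(f_1,\dots,f_p)$, write
$$
\mathcal L_Af(v)=\sum_{j=1}^p\int_0^\infty f_j(v^\top e^{-tA}e_j)\,dt .
$$
Then (2.2) gives
$$
\Psi=\mathcal L_{A_0}\psi,\qquad A_0\Omega_0+\Omega_0A_0^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2). \tag{2.3}
$$

We next recover $f$ from the restriction of $\mathcal L_Af$ to $\mathcal H$ when $A$ is given. Call $A$ *separated* if $p\ge5$ and no $p-2$ of its row sums are equal.

Fix $j$ and order the other indices by their row sums, breaking ties by index. Pair the first with the second to last, and the second with the last. The two pairs are disjoint, and the row sums within each pair differ. Each pair therefore determines a unique vector that is supported on the pair and $j$, has $j$th coordinate one, and is orthogonal to $\mathbf 1$ and $A\mathbf 1$. Call these two vectors $u^j$ and $w^j$.

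If $v\perp\mathbf 1,A\mathbf 1$, then $A^\top v\in\mathcal H$. For a $C^1$ function $F$ on $\mathcal H$ we may thus define $D_AF(v)=\nabla F(v)^\top A^\top v$ and
$$
(\mathcal P_AF)_j(z)=\tfrac12\big\{D_AF(zu^j)+D_AF(zw^j)-D_AF(zu^j-zw^j)\big\}.
$$
The following identity is in the spirit of Kotlarski (1967).

**Lemma 2.1.** *Let $A$ be stable and separated. Let $F=\mathcal L_Af$, where the $f_j$ are complex $C^1$ functions vanishing at zero. Then*
$$
D_AF(xu^j+yw^j)-D_AF(xu^j)-D_AF(yw^j)=f_j(x+y)-f_j(x)-f_j(y). \tag{2.4}
$$
*If the $f_j$ are even, then $\mathcal P_AF=f$. Moreover,*
$$
(u^j)^\top(A\Gamma_0+\Gamma_0A^\top)w^j=(u^j)^\top(A\Omega_0+\Omega_0A^\top)w^j. \tag{2.5}
$$

*Proof.* The formula for $\mathcal L_Af$ makes sense on all of $\mathbb R^p$. Differentiating $\mathcal L_Af(e^{-sA^\top}v)$ at $s=0$ gives $D_AF(v)=\sum_if_i(v_i)$. The supports of $u^j$ and $w^j$ meet only at $j$, which proves (2.4). Taking $y=-x$ proves the second claim. Equation (2.5) holds because $G$ fixes $u^j,w^j,A^\top u^j$ and $A^\top w^j$. ∎

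When $A=A_0$, the right side of (2.5) equals $\sigma_j^2$. Hence, once a separated $A_0$ is known, $\Omega_0$ is an exact linear function of $\Gamma_0$.

## 3 Interaction and Covariance Estimators for Compositional Data

Let $W_1,\dots,W_n$ be independent copies of $W$. Put
$$
\hat\phi(v)=n^{-1}\sum_{l=1}^ne^{iv^\top W_l},\qquad \hat\Psi=-\log|\hat\phi|.
$$
Fix the unit of time by $\operatorname{tr}A_0=p$. Let $\mathcal K$ be a compact set of stable separated matrices with trace $p$.

For $A\in\mathcal K$ define the linear operator
$$
\mathcal R_AF=F-\mathcal L_A\mathcal P_AF .
$$
By Lemma 2.1, $\mathcal R_{A_0}\Psi=0$, whatever the shock laws are.

Uniformly on $\mathcal K$, the vectors $u^j,w^j$ are bounded and $\|e^{-tA}\|\le Ce^{-ct}$. Hence there is $\kappa\ge1$ such that $\mathcal R_AF$ on the ball of radius $k$ depends only on $F$ on the ball of radius $\kappa k$. If $F(0)=0$, then
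$$
\sup_{|v|\le k}|\mathcal R_AF(v)|\le Ck\sup_{|v|\le\kappa k}|\nabla F(v)|. \tag{3.1}
$$

Define
$$
Q_n(A)=\sum_{k=1}^\infty e^{-k^3}\min\Big\{1,\ \sup_{|v|\le k}|\mathcal R_A\hat\Psi(v)|\Big\},
$$
where the $k$th minimum is set to one if $\hat\phi$ vanishes somewhere in the ball of radius $\kappa k$. Let $\hat A$ be a measurable point of $\mathcal K$ that minimizes $Q_n$ to within $1/n$. The search is over the interaction matrix only.

Let $\hat\Gamma$ be the sample covariance of the $W_l$. With $u^j,w^j$ computed from $\hat A$, set
$$
\hat\sigma_j^2=\max\big\{0,\ (u^j)^\top(\hat A\hat\Gamma+\hat\Gamma\hat A^\top)w^j\big\},\qquad
\hat\Omega=\int_0^\infty e^{-t\hat A}\operatorname{diag}(\hat\sigma_j^2)\,e^{-t\hat A^\top}dt .
$$
The matrix $\hat\Omega$ is positive semidefinite by construction.

## 4 Theoretical Analysis

We use four assumptions.

**Assumption A.** The vector $Y$ has the form (2.2), with $A_0$ stable and with independent centered Lévy processes satisfying $EL_j(1)^4<\infty$.

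**Assumption B.** Each $L_j(1)$ has a positive fourth cumulant. Equivalently, each $\nu_j$ is nonzero.

**Assumption C.** The matrix $A_0$ is separated.

**Assumption D.** No column of $A_0$ has all its off-diagonal entries equal, and no $p-1$ entries of $A_0^{-1}\mathbf 1$ are equal.

Assumption B says that each taxon has occasional blooms or crashes, of any size and frequency. Brownian components are allowed. For $p\ge5$, Assumptions C and D hold for almost every stable matrix with free diagonal supported on any given strongly connected graph, since each fails only on a proper algebraic subset.

A *competitor* is a triple $(A,\mu',L')$ that satisfies Assumption A and gives the same law of $X$ as the true model. Nothing else is required of it.

**Theorem 4.1.** *Let $p\ge3$ and let $A_0$ be stable and irreducible. Consider the subspaces*
$$
\operatorname{span}(\mathbf 1),\quad \operatorname{span}(\mathbf 1,e_1),\ \dots,\ \operatorname{span}(\mathbf 1,e_p). \tag{4.1}
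$$

*(a) Suppose $A_0$ preserves none of them. Under Assumptions A and B, every competitor has $A=sA_0$ for some $s>0$.*

*(b) Suppose $A_0$ preserves one of them. Then there are shocks satisfying Assumptions A and B, and a competitor whose matrix is not a multiple of $A_0$.*

Each exceptional case forces at least $p-1$ row sums to be equal. Outside these cases, cross-sectional compositions determine the presence, direction, sign and relative strength of every interaction.

Diet, medication and host differences act on many taxa at once. The next result allows such effects.

**Corollary 4.1.** *Theorem 4.1(a) remains true if, in the true model and in the competitor, (2.2) is augmented by*
$$
\zeta+\sum_{l=1}^m\int_0^\infty e^{-tA}b_l\,dL_{p+l}(t),
$$
*where $A$ is that model's matrix. Here $\zeta$ is any Gaussian vector, the $L_{p+l}$ are centered Lévy processes with finite fourth moments, and all sources are independent. Within each model, the vectors $Ge_1,\dots,Ge_p,Gb_1,\dots,Gb_m$ must be pairwise linearly independent. The added terms, including their number, may differ between the two models.*

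We now return to the model without added terms.

**Theorem 4.2.** *Let $A_0$ be irreducible and let Assumptions A–C hold. For every competitor, the log-basis $Y'$ has the law of $Y+c\mathbf 1$ for some constant $c$. In particular, $\operatorname{Cov}(Y')=\Omega_0$.*

The jumps cannot be dispensed with. Suppose all shocks are nondegenerate Brownian motions. Take any positive definite $\Omega$ with $G\Omega G=\Gamma_0$ and any skew-symmetric $K$, and put
$$
A=(I/2+K)\Omega^{-1}.
$$
Then $A\Omega+\Omega A^\top=I$, so $A$ is stable by Lyapunov's theorem. With standard Brownian shocks it is a competitor with basis covariance $\Omega$. Taking $K=t(e_ie_j^\top-e_je_i^\top)$ with $|t|$ large gives $A_{ij}$ either sign.

**Theorem 4.3.** *Let $A_0\in\mathcal K$ be irreducible and let Assumptions A–D hold. There is a constant $C$, depending on $p$, $\mathcal K$ and the true model, such that for all $n\ge2$,*
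$$
E\|\hat A-A_0\|+E\|\hat\Omega-\Omega_0\|\le Cn^{-1/2}.
$$
*If entries smaller than $n^{-1/4}$ in absolute value are set to zero, then $\hat A$ and $\hat\Omega$ have the sign patterns of $A_0$ and $\Omega_0$ with probability tending to one.*

This bound contains no approximation error. The proxy $\Gamma_0$, by contrast, is singular and never equals $\Omega_0$.

## 5 Discussion

Under (2.1), excess kurtosis carries information that the covariance lacks. It can determine both the absolute covariance and the directed network from one sample per subject.

The linear dynamic model is a substantive assumption, which the sparse theory does not need. We also assume that positive compositions are observed exactly, so sampling zeros are not covered. The constant in Theorem 4.3 comes from a compactness argument. We do not bound its growth with $p$, and it may be large when interactions are weak. The criterion $Q_n$ is nonconvex, and we report no numerical experiments. Efficient algorithms, rates for growing $p$, and reducible networks are left open.

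## Appendix: Proofs of Main Theorems

We use three standard facts.

**(F1)** If $2<r<4$, every smooth even function on the unit sphere of $\mathcal H$ has the form $y\mapsto\int|v^\top y|^r\theta(v)\,dv$, with $\theta$ smooth and even on that sphere. This is invertibility of the cosine transform (Koldobsky, 2005; Rubin, 2015).

**(F2)** If $\mu$ is a finite nonatomic measure on $\mathbb R$, the average of $|\hat\mu|^2$ over $[-T,T]$ tends to zero as $T\to\infty$ (Wiener's theorem; Katznelson, 2004).

**(F3)** A compact semianalytic subset of the plane with empty interior is a finite union of points and connected analytic arcs (Bierstone and Milman, 1988).

A *response curve* is a function $\gamma(t)=Ge^{-tA}b$ on $\mathbb R$, with $A$ stable and $Gb\ne0$. It is *straight* if it lies in a line through the origin, and *bent* otherwise. Two curves are *equivalent* if $\gamma'(t)=\gamma(st)$ for some $s>0$. Dots on curves denote time derivatives.

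For $\operatorname{Re}r>0$ and a bounded even Borel function $k$ on the sphere, put $h(y)=|y|^rk(y/|y|)$ and $h(0)=0$. Define
$$
\Lambda_\gamma^r(k)=\int_0^\infty h(\gamma(t))\,dt .
$$
This is a finite complex measure on the projective space of $\mathcal H$, and it is holomorphic in $r$ for fixed $k$. It is a point mass if $\gamma$ is straight. It is nonatomic if $\gamma$ is bent, by analyticity. We often specify $k$ through its homogeneous extension $h$.

**Lemma A.1.** *Let $\beta,\gamma$ be bent response curves with $\beta(s_0)=\gamma(0)$. Near $(s_0,0)$, the solution set of $\beta(s)=\gamma(t)$ is either that single point or the graph $s=\tau(t)$ of an analytic function with $\dot\tau(0)\neq0$.*

*Proof.* We first show that, wherever the first derivative of a bent curve vanishes, its second and third derivatives are linearly independent.

Let $y(t)=e^{-tA}b$ and suppose $G\dot y(t_0)=0$. Then $y(t_0)$ is a nonzero multiple of $A^{-1}\mathbf 1$. The next two derivatives of $Gy$ are nonzero scalar multiples of $GA\mathbf 1$ and $GA^2\mathbf 1$. If these were dependent, $\operatorname{span}(\mathbf 1,A\mathbf 1)$ would be invariant under $A$. It would then contain the whole trajectory, and $Gy$ would be straight.

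Choose a linear form $\ell$ that does not vanish on the first nonzero derivative of either curve. After analytic changes of parameter,
$$
\ell(\beta-\gamma(0))=\pm w^a,\qquad \ell(\gamma-\gamma(0))=\pm z^{a'},\qquad a,a'\in\{1,2\}.
$$
A curve with exponent two has a nonzero cubic term in its new parameter. Hence both curves are locally injective.

Suppose other solutions accumulate at $(w,z)=(0,0)$. If $a=a'$, then $w=z$ or $w=-z$ along a sequence of solutions. The identity theorem and local injectivity give the required graph. If $a\ne a'$, the identity theorem makes the curve with exponent two an even function of its parameter. This contradicts its nonzero cubic term. ∎

**Lemma A.2.** *Let $\gamma_1,\dots,\gamma_N$ be pairwise inequivalent bent response curves. Suppose any two starting points $\gamma_i(0)$ are equal or linearly independent, and no three are equal. Then the measures $\Lambda^r_{\gamma_i}$ are linearly independent for all $r$ outside a discrete subset of $\{\operatorname{Re}r>0\}$.*

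*Proof.* Independence at one value of $r$ gives test functions with $\det[\Lambda^r_{\gamma_i}(k_l)]\ne0$ at that value. The determinant is holomorphic, so the lemma follows. Suppose instead that for every $r$ there are coefficients with
$$
\sum_ic_i(r)\Lambda_{\gamma_i}^r=0,\qquad \max_i|c_i(r)|=1. \tag{A.1}
$$

**Step I: testing on the cone over one curve.** Choose $\epsilon>0$ so that each $\gamma_l$ is nonzero on $[-\epsilon,\epsilon]$ and its direction is injective on each of $[-\epsilon,0]$ and $[0,\epsilon]$. This is possible because the direction is analytic and nonconstant.

Fix $l$ and an interval $I$ with rational endpoints in $(-\epsilon,0)$ or $(0,\epsilon)$. Let $h(a\gamma_l(t))=|a|^r$ for $t\in I$ and $a\ne0$, and let $h=0$ elsewhere. Then
$$
\int_0^\infty h(\gamma_i(s))\,ds=\int|a|^r\,\mu_{i,l,I}(da),\qquad
\mu_{i,l,I}(B)=\operatorname{Leb}\{s\ge0:\gamma_i(s)\in B\cdot\gamma_l(I)\}.
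$$
The measure $\mu_{i,l,I}$ lives on a bounded subset of $\mathbb R\setminus\{0\}$. It satisfies $\int|a|\,d\mu_{i,l,I}<\infty$, because $\gamma_i$ decays exponentially.

All atoms with $|a|\ge1/2$ lie in one finite set. To see this, note that $|a|\ge1/2$ confines $s$ to some interval $[0,T]$. Apply (F3) to the pairs $(s,t)\in[0,T]\times[-\epsilon,\epsilon]$ for which $\gamma_i(s)$ is a multiple of $\gamma_l(t)$. On each of the finitely many arcs, the analytic function
$$
a=\gamma_i(s)^\top\gamma_l(t)/|\gamma_l(t)|^2
$$
is constant or has countable level sets. Only the constant values can be atoms. Let $\mathcal E\subset\{|a|\ge1/2\}$ be a finite set containing $1$ and all these atoms, for all $i$ and $l$.

**Step II: keeping only the atoms.** Take $r_n=n+i\xi_n$. The region $|a|<1/2$ contributes $O(2^{-n})$, uniformly in $\xi_n$. The nonatomic part on $|a|\ge1/2$ contributes the Fourier transform at $\xi_n$ of a finite nonatomic measure, namely the image of $|a|^n\mu_{i,l,I}$ on that part under $\log|a|$.

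Enumerate the intervals $I$. By (F2), we can choose $\xi_n$ so that these transforms have modulus at most $1/n$, for all $i,l$ and the first $n$ intervals. Pass to a subsequence on which $|c_l(r_n)|=1$ for one fixed $l$. Then (A.1) gives, for every $I$,
$$
\sum_i\sum_{a\in\mathcal E}c_i(r_n)|a|^{r_n}\,\omega_{i,a}(I)\longrightarrow0,
\qquad
\omega_{i,a}(I)=\operatorname{Leb}\{s\ge0:\gamma_i(s)\in a\gamma_l(I)\}. \tag{A.2}
$$

**Step III: detecting the starting point.** There are finitely many times $s_0\ge0$ with $\gamma_i(s_0)=a\gamma_l(0)$. For $I$ close enough to zero, only their neighborhoods contribute to $\omega_{i,a}(I)$. By Lemma A.1, each neighborhood contributes either nothing or the density
$$
|\dot\tau(t)|\,1\{\tau(t)\ge0\}.
$$
Thus, for some $\delta>0$, the measure $\omega_{i,a}$ has densities $\rho^+_{i,a}$ on $(0,\delta)$ and $\rho^-_{i,a}$ on $(-\delta,0)$. Each extends analytically across zero.

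Consider the analytic germ $\rho^+_{i,a}-\rho^-_{i,a}$. A time $s_0>0$ contributes equally to both densities and cancels. The time $s_0=0$ contributes $\dot\tau$, if it contributes at all. It can occur only when $a=1$ and $\gamma_i(0)=\gamma_l(0)$. For $i=l$ its contribution is the constant $1$.

The densities span a finite-dimensional space, on which the integrals over the intervals $I$ separate points. So the combinations in (A.2) converge to zero in that space. Applying the linear map $\rho\mapsto\rho^+-\rho^-$ gives
$$
c_l(r_n)+c_{l'}(r_n)\,\dot\tau\longrightarrow0 .
$$
The second term is present only if another curve has the same starting point and satisfies $\gamma_{l'}(\tau(t))=\gamma_l(t)$ with $\tau(0)=0$.

Since $|c_l(r_n)|=1$, the second term is present and $\dot\tau$ is a nonzero constant $s$. By analyticity, $\gamma_{l'}(st)=\gamma_l(t)$ for all $t$. Both curves are nonzero exponential polynomials with exponents in the open left half-plane, so $s>0$. The two curves are therefore equivalent, a contradiction. ∎

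The next lemma is a uniqueness statement of the kind found in linear realization theory (Kalman, 1963). Here each input may run on its own clock.

**Lemma A.3.** *Let $A_0$ and $A$ be stable, with $A_0$ irreducible and $GA_0\mathbf 1\ne0$. Suppose there are $s_j>0$ such that $Ge^{-tA}e_j=Ge^{-s_jtA_0}e_j$ for all $j$ and $t$. Then $A=sA_0$ for some $s>0$.*

*Proof.* Suppose the $s_j$ take $g\ge2$ distinct values. For each value $s$, let $U_s$ be the smallest $A_0$-invariant subspace containing all $e_j$ with $s_j=s$. By irreducibility, $U_s$ is strictly larger than the span of those vectors. Hence
$$
\mathcal N=\Big\{(x_s)\in\prod_sU_s:\ \sum_sx_s=0\Big\}
$$
has dimension at least $g$.

The pairs $(x,x')$ with $Ge^{-tA}x'=Ge^{-stA_0}x$ for all $t$ form a linear space. Differentiation shows that it is closed under $(x,x')\mapsto(sA_0x,Ax')$. We can therefore choose a linear map $T_s:U_s\to\mathbb R^p$ whose graph lies in this space. Differentiating at zero, or integrating over $[0,\infty)$, gives
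$$
GA^kT_sx=s^kGA_0^kx,\qquad x\in U_s,\quad k\ge-1. \tag{A.3}
$$

For $x\in\mathcal N$ and $k\ge1$, the case of exponent zero in (A.3) shows that
$$
\sum_sT_sA_0^{-k}x_s=\theta_k(x)\mathbf 1
$$
for a linear functional $\theta_k$. Multiplying by $GA^k$ gives $\sum_ss^kGx_s=\theta_k(x)GA^k\mathbf 1$.

Choose a nonzero $x\in\mathcal N$ on which $\theta_1,\dots,\theta_{g-1}$ vanish. Then $\sum_ss^kGx_s=0$ for $0\le k\le g-1$. The Vandermonde matrix is invertible, so every $x_s$ is a multiple of $\mathbf 1$. At least two are nonzero, so $\mathbf 1\in U_s\cap U_{s'}$ for some $s\ne s'$.

By (A.3), $T_s\mathbf 1=\alpha\mathbf 1$ and $T_{s'}\mathbf 1=\alpha'\mathbf 1$ for scalars $\alpha,\alpha'$. Both $GA_0\mathbf 1$ and $GA_0^{-1}\mathbf 1$ are nonzero. The cases $k=1$ and $k=-1$ then show that $\alpha,\alpha'\neq0$ and $\alpha/\alpha'=s/s'=s'/s$. This is impossible.

Thus all $s_j$ equal one value $s$. The first derivative at zero gives $A=sA_0+\mathbf 1c^\top$ for some vector $c$. The second gives $GA_0\mathbf 1c^\top=0$, so $c=0$. ∎

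We now pass from characteristic functions to the measures $\Lambda^r_\gamma$. Let $\mathcal T$ be the class of even continuous functions $f$ on $\mathbb R$ such that
$$
|f(z)-q_fz^2|\le C\min(z^2,z^4)
$$
for some constants $q_f$ and $C$. For $2<r<4$, put
$$
\mathcal M_rf=\int_0^\infty\{q_fz^2-f(z)\}z^{-1-r}\,dz .
$$
This functional is linear, annihilates multiples of $z^2$, and satisfies $\mathcal M_r\{f(a\,\cdot)\}=|a|^r\mathcal M_rf$.

The Lévy–Khintchine formula gives
$$
\sigma_j^2-\psi_j''(z)=\int x^2(1-\cos zx)\,\nu_j(dx)\in[0,\,C\min(1,z^2)]. \tag{A.4}
$$
Hence $\psi_j\in\mathcal T$, and $\mathcal M_r\psi_j>0$ under Assumption B. From now on, $\gamma_j(t)=Ge^{-tA_0}e_j$.

**Lemma A.4.** *Assume the hypotheses of Theorem 4.1(a). If $\Psi=\mathcal L_Af$ on $\mathcal H$ for a stable $A$ and some $f\in\mathcal T^p$, then $A=sA_0$ for some $s>0$.*

*Proof.* Each $\gamma_j$ is bent. Otherwise the invariant subspace generated by $e_j$ would be $\operatorname{span}(e_j)$ or $\operatorname{span}(\mathbf 1,e_j)$, and both are excluded.

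Put $\gamma_j'(t)=Ge^{-tA}e_j$. Apply $\mathcal M_r$ to $z\mapsto\Psi(zv)$. By Fubini's theorem,
$$
\sum_j\mathcal M_r\psi_j\int_0^\infty|v^\top\gamma_j|^r\,dt=\sum_j\mathcal M_rf_j\int_0^\infty|v^\top\gamma'_j|^r\,dt .
$$
By (F1), this implies the equality of measures
$$
\sum_j(\mathcal M_r\psi_j)\Lambda^r_{\gamma_j}=\sum_j(\mathcal M_rf_j)\Lambda^r_{\gamma_j'},\qquad 2<r<4. \tag{A.5}
$$

Take nonatomic parts, which removes the straight curves. Merge equivalent curves, whose measures are proportional. Since $p\ge3$, the vectors $Ge_j$ are pairwise linearly independent. Lemma A.2 therefore applies to the remaining curves, and the only curve that can be equivalent to $\gamma_j$ is $\gamma_j'$.

If $\gamma_j$ and $\gamma_j'$ were inequivalent, then $\mathcal M_r\psi_j$ would vanish for some $r\in(2,4)$. This is false, so they are equivalent for every $j$. Lemma A.3 completes the proof. ∎

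The rate of convergence requires a first-order version of Lemma A.2. Let $\eta_j$ be analytic curves in $\mathcal H$ that decay exponentially and satisfy $\eta_j(0)=0$. For smooth even $k$ and $\operatorname{Re}r>1$, put
$$
\Xi^r_j(k)=\int_0^\infty\nabla h(\gamma_j(t))^\top\eta_j(t)\,dt .
$$
If $\eta_j(t)=st\dot\gamma_j(t)$, integration by parts gives $\Xi_j^r=-s\Lambda^r_{\gamma_j}$. Let $J$ be the set of indices for which $\eta_j$ is not of this form with $s\in\mathbb R$.

**Lemma A.5.** *Let $p\ge3$ and let Assumption D hold. The functionals $\Lambda^r_{\gamma_j}$ for $1\le j\le p$, together with $\Xi^r_j$ for $j\in J$, are linearly independent for all $r$ outside a discrete subset of $\{\operatorname{Re}r>1\}$.*

*Proof.* By holomorphy, it suffices to prove independence at one value of $r$.

**Step I: choice of test functions.** For $j\in J$, subtracting a multiple of $t\dot\gamma_j$ from $\eta_j$ does not affect the claim. We may thus assume
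$$
\eta_j(t)=t^{d_j}\zeta_j+O(t^{d_j+1}),\qquad \zeta_j\ne0,
$$
where either $d_j\ge2$, or $d_j=1$ and $\zeta_j$ is not a multiple of $\dot\gamma_j(0)$.

Fix any $j$, and let $\mathcal V_j=\{v\in\mathcal H:v_j=1\}$. By the column condition in Assumption D, the affine function $b(v)=-v^\top\dot\gamma_j(0)$ is nonconstant on $\mathcal V_j$. For $j\in J$, it follows that $v^\top\zeta_j/b(v)^{d_j}$ is nonconstant there.

There are countably many pairs $(i,t)$ with $t\ge0$ for which $\gamma_i(t)$ is a nonzero multiple of $Ge_j$. At each of them $\dot\gamma_i(t)\ne0$. Otherwise $GA_0^{-1}\mathbf 1$ would be a multiple of $Ge_j$, contrary to Assumption D. Hence almost every $v\in\mathcal V_j$ has $v^\top\dot\gamma_i(t)\ne0$ at all these pairs.

For such a $v$, take
$$
h(y)=\chi(y)|v^\top y|^r.
$$
Here $\chi$ is even, homogeneous of degree zero, smooth off the origin, and equal to one in a conical neighborhood of $Ge_j$. By compactness, its support can be taken so narrow that:

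- $|v^\top y|\ge c|y|$ on the support;
- the support contains no $Ge_i$ with $i\ne j$;
- $v^\top\dot\gamma_i(t)\neq0$ whenever $t\ge0$, $\gamma_i(t)$ is in the support, and $|v^\top\gamma_i(t)|\ge1/4$.

**Step II: asymptotics.** Let $r=\sigma+i\xi$. Let $\theta$ be a smooth function that is zero on $[-1/4,1/4]$ and one outside $[-1/2,1/2]$. Split each integral by the weights $\theta(v^\top\gamma_i)$ and $1-\theta(v^\top\gamma_i)$. The second part is $O(|r|2^{-\sigma})$.

In the first part, substitute $x=-\log|v^\top\gamma_i(t)|$ on each of finitely many intervals of monotonicity. This produces integrals $\int B(x)e^{-rx}dx$, some multiplied by $r$. The amplitudes $B$ are smooth, have bounded support, and do not depend on $r$.

Integrate by parts $m$ times. The remainders are $O(e^{C\sigma}|r|^{1-m})$, with the exponent $C$ independent of $m$. A boundary term arises only for $i=j$ and $t=0$. For each integral it equals $\sum_{l<m}B^{(l)}(0)r^{-l-1}$.

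Let $\sigma=K\log\xi$ and $\xi\to\infty$. Choosing first $K$ and then $m$ large makes all errors smaller than any prescribed power of $|r|^{-1}$. Near $t=0$ we have $x=b(v)t+O(t^2)$. Therefore
$$
r\Lambda^r_{\gamma_i}(k)\to\frac{1\{i=j\}}{b(v)},\qquad
r^{d_i}\Xi^r_i(k)\to1\{i=j\}\,\frac{d_i!\;v^\top\zeta_i}{b(v)^{d_i+1}}\quad(i\in J).
$$

Use one vector $v$ for each $j\notin J$. For each $j\in J$, use two vectors with different values of $v^\top\zeta_j/b(v)^{d_j}$. The rescaled matrix of evaluations converges to an invertible block diagonal matrix. This proves independence for large $\xi$. ∎

### Proof of Theorem 4.1 and Corollary 4.1

For part (a), a competitor gives $\Psi=\mathcal L_Af$, with $f\in\mathcal T^p$ by (A.4). Lemma A.4 applies.

In the setting of the corollary, the Gaussian vectors add quadratic terms, which $\mathcal M_r$ removes. The extra shocks add response curves to (A.5). Rescale these curves so that any two starting points are equal or linearly independent. This changes only their coefficients. Each starting point occurs at most once in each model, so Lemma A.2 still applies. Again only $\gamma_j'$ can be equivalent to $\gamma_j$, and the proof ends as in Lemma A.4.

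For part (b), first suppose $GA_0\mathbf 1=0$. Let $A=A_0+\epsilon\mathbf 1e_1^\top$, with $\epsilon\ne0$ small enough that $A$ is stable. Since $GA=GA_0=GA_0G$, we have $Ge^{-tA}=Ge^{-tA_0}$. Any common choice of shocks then gives the same law of $W$. The difference $A-A_0$ has rank one, so $A$ is not a multiple of $A_0$.

Now suppose $GA_0\mathbf 1\neq0$ and $\operatorname{span}(\mathbf 1,e_j)$ is invariant. Put $T=I+\mathbf 1e_j^\top$ and $A=TA_0T^{-1}$. We have $GT=G$ and $Te_i=e_i$ for $i\ne j$. Hence the two matrices have the same response curves for $i\ne j$. Their $j$th curves are $g_0(t)Ge_j$ and $g_1(t)Ge_j$, where $g_0,g_1$ decay exponentially and equal one at zero.

For $i\ne j$, use the same shocks in both models, satisfying Assumptions A and B. Let $L_j$ and $L'_j$ be centered pure-jump processes whose Lévy measures are the images of Lebesgue measure on $[0,\infty)$ under $g_1$ and $g_0$, respectively. These processes satisfy Assumptions A and B. In both models, source $j$ contributes
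$$
\int_0^\infty\!\!\int_0^\infty\big\{e^{iv_jg_0(t)g_1(s)}-1-iv_jg_0(t)g_1(s)\big\}\,ds\,dt
$$
to $\log\phi(v)$. With the same $\mu$, the laws of $W$ agree.

If $A=sA_0$, comparison of traces gives $s=1$. Then $T$ commutes with $A_0$, and applying this to $e_j$ gives $A_0\mathbf 1=(A_0)_{jj}\mathbf 1$. This is a contradiction. ∎

### Proof of Theorem 4.2

Assumption C implies that $A_0$ preserves none of the subspaces (4.1). By Theorem 4.1 and a change of time unit, we may assume that the competitor has matrix $A_0$. Equality of the means of $W$ gives $\mu'=\mu+c\mathbf 1$.

Let $f_j$ be the difference between the continuous logarithms of the characteristic functions of $L_j(1)$ and $L_j'(1)$. Then $\mathcal L_{A_0}f=0$ on $\mathcal H$. By (2.4), each $f_j$ is additive, and hence linear by continuity. Its derivative at zero vanishes because the shocks are centered. Thus $f_j=0$, and $L'$ has the law of $L$. ∎

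### Proof of Theorem 4.3

Let $Q$ be defined like $Q_n$, with $\Psi$ in place of $\hat\Psi$. Then $Q(A_0)=0$.

**Step I: $Q(A)\ge c\|A-A_0\|$ on $\mathcal K$.** Suppose not. Then there are $A_m\ne A_0$ in $\mathcal K$ with $Q(A_m)=o(\delta_m)$, where $\delta_m=\|A_m-A_0\|$.

Pass to a subsequence on which $A_m\to A$ and the index pairs defining $u^j,w^j$ are constant. The row-sum gaps are bounded below on $\mathcal K$, so these vectors converge. Let $\mathcal P$ be the operator built from $A$ and the limiting vectors, and put $\mathcal R=I-\mathcal L_A\mathcal P$. By dominated convergence, $\mathcal R_{A_m}F_m\to\mathcal RF$ pointwise whenever $F_m\to F$ locally in $C^1$.

We also use the following consequence of the definition of $\mathcal P$. If $F$ is even and
$$
\nabla F(v)=\text{a linear function of }v+O\{\min(|v|,|v|^3)\}, \tag{A.6}
$$
then $\mathcal PF\in\mathcal T^p$.

By (A.4), $\Psi$ satisfies (A.6). Since $Q(A_m)\to0$, we have $\Psi=\mathcal L_A\mathcal P\Psi$. Lemma A.4 and the trace normalization give $A=A_0$.

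Along a further subsequence, $(A_m-A_0)/\delta_m\to N$, with $\|N\|=1$ and $\operatorname{tr}N=0$. Let $\partial_N$ denote the derivative at $A_0$ in the direction $N$, and put $\eta_j(t)=\partial_N(Ge^{-tA}e_j)$. The map $(A,v)\mapsto\mathcal L_A\psi(v)$ is $C^2$. Hence, locally in $C^1$,
$$
\Phi_m=\frac{\mathcal L_{A_m}\psi-\Psi}{\delta_m}\longrightarrow\Phi,\qquad
\Phi(v)=\sum_j\int_0^\infty\psi_j'(v^\top\gamma_j)\,v^\top\eta_j\,dt .
$$

By Lemma 2.1, $\mathcal R_{A_m}\Phi_m=-\mathcal R_{A_m}\Psi/\delta_m$, which tends to zero pointwise. Thus $\Phi=\mathcal L_{A_0}f$ with $f=\mathcal P\Phi$. By (A.4), $\Phi$ satisfies (A.6), so $f\in\mathcal T^p$.

For $2<r<4$,
$$
\mathcal M_r\{z\mapsto z\psi_j'(az)\}=r\operatorname{sgn}(a)|a|^{r-1}\mathcal M_r\psi_j.
$$
Applying $\mathcal M_r$ and (F1) as in Lemma A.4 therefore gives
$$
\sum_j(\mathcal M_r\psi_j)\,\Xi_j^r=\sum_j(\mathcal M_rf_j)\,\Lambda^r_{\gamma_j}.
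$$
All coefficients on the left are positive, so Lemma A.5 forces $J=\emptyset$. That is, $\eta_j(t)=s_jt\dot\gamma_j(t)$ for real numbers $s_j$.

Let $S=\operatorname{diag}(s_j)$. Comparing Taylor coefficients gives $\partial_N(GA^k)=kGA_0^kS$ for all $k\ge1$. The case $k=1$ gives $N=A_0S+\mathbf 1c^\top$ for some vector $c$. The product rule for $GA^{k+1}=GA^k\cdot A$ then gives
$$
GA_0^k\{k(SA_0-A_0S)+\mathbf 1c^\top\}=0,\qquad k\ge1. \tag{A.7}
$$

If $c^\top x=0$, then $z=(SA_0-A_0S)x$ satisfies $GA_0z=GA_0^2z=0$. Since $GA_0\mathbf 1\ne0$, this forces $z=0$. Hence $SA_0-A_0S=wc^\top$ for some $w$, that is,
$$
(s_i-s_j)(A_0)_{ij}=w_ic_j .
$$

Suppose $S$ is not scalar, and let $V$ be one level set of $j\mapsto s_j$. Irreducibility provides an edge into $V$ and an edge out of $V$. These give $i,j\in V$ with $w_i\ne0$ and $c_j\ne0$. For this pair the left side above is zero, a contradiction.

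Thus $S=sI$, and (A.7) gives $c=0$. Then $N=sA_0$, which is incompatible with $\operatorname{tr}N=0$ and $\|N\|=1$. This completes Step I.

**Step II: uniform convergence of the criterion.** Put
$$
\Delta_k=\sup_{|v|\le\kappa k}\big\{|\hat\phi(v)-\phi(v)|+|\nabla\hat\phi(v)-\nabla\phi(v)|\big\}.
$$
We use the following maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Suppose functions $g_v$ are indexed by a ball of radius $R\ge1$ in fixed dimension, with $|g_0|\le F$ and $|g_v-g_{v'}|\le F|v-v'|$. Then the expected supremum of the absolute centered empirical mean is at most $CR\|F\|_{L^2}n^{-1/2}$.

Taking $F=1+|W|^2$, which is square integrable by Assumption A, gives $E\Delta_k\le Ckn^{-1/2}$.

By (A.4), $|\phi(v)|\ge\exp(-C_0k^2)$ on the ball of radius $\kappa k$. If $\Delta_k\le\exp(-C_0k^2)/2$, then $\hat\phi$ has no zero in that ball, and there
$$
|\nabla\hat\Psi-\nabla\Psi|\le Ce^{2C_0k^2}\Delta_k.
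$$
Otherwise $1\le2e^{C_0k^2}\Delta_k$. Combining the two cases with (3.1),
$$
E\sup_{A\in\mathcal K}|Q_n(A)-Q(A)|\le C\sum_{k\ge1}k\,e^{-k^3+2C_0k^2}E\Delta_k\le Cn^{-1/2}.
$$
Since $Q(\hat A)\le2\sup_{\mathcal K}|Q_n-Q|+1/n$, Step I gives $E\|\hat A-A_0\|\le Cn^{-1/2}$.

**Step III: the covariance and the signs.** For the vectors $u^j,w^j$ of $\hat A$, equation (2.3) gives
$$
(u^j)^\top(A_0\Omega_0+\Omega_0A_0^\top)w^j=\sigma_j^2.
$$
Together with (2.5), this yields
$$
|\hat\sigma_j^2-\sigma_j^2|\le C\big(\|\hat A-A_0\|+\|\hat\Gamma-\Gamma_0\|\big).
$$
Finite fourth moments give $E\|\hat\Gamma-\Gamma_0\|\le Cn^{-1/2}$. The linear operator $D\mapsto\int_0^\infty e^{-tA}De^{-tA^\top}dt$ is bounded and Lipschitz in $A$ on $\mathcal K$. Hence $E\|\hat\Omega-\Omega_0\|\le Cn^{-1/2}$.

All entrywise errors are $o_P(n^{-1/4})$, while the nonzero entries of $A_0$ and $\Omega_0$ are fixed. Sign recovery follows. ∎

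## References

Aitchison, J. (1982). The statistical analysis of compositional data. *J. R. Stat. Soc. B* 44.

Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.

Cao, Y., Lin, W. and Li, H. (2019). Large covariance estimation for compositional data via composition-adjusted thresholding. *J. Amer. Statist. Assoc.* 114.

Comon, P. (1994). Independent component analysis, a new concept? *Signal Processing* 36.

Dettling, P., Homs, R., Améndola, C., Drton, M. and Hansen, N. R. (2023). Identifiability in continuous Lyapunov models. *SIAM J. Matrix Anal. Appl.* 44.

Fang, H., Huang, C., Zhao, H. and Deng, M. (2015). CCLasso: correlation inference for compositional data through Lasso. *Bioinformatics* 31.

Friedman, J. and Alm, E. (2012). Inferring correlation networks from genomic survey data. *PLoS Comput. Biol.* 8.

He, Y., Liu, P., Zhang, X. and Zhou, W. (2020). Robust covariance estimation for high-dimensional compositional data with application to microbial communities analysis. arXiv:2004.09018.

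Ives, A., Dennis, B., Cottingham, K. and Carpenter, S. (2003). Estimating community stability and ecological interactions from time-series data. *Ecol. Monogr.* 73.

Kalman, R. (1963). Mathematical description of linear dynamical systems. *J. SIAM Control* 1.

Katznelson, Y. (2004). *An Introduction to Harmonic Analysis*, 3rd ed. Cambridge University Press.

Koldobsky, A. (2005). *Fourier Analysis in Convex Geometry*. American Mathematical Society.

Kotlarski, I. (1967). On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20.

Molstad, A., Ekvall, K. and Suder, P. (2024). Direct covariance matrix estimation with compositional data. arXiv:2212.09833.

Muehlmann, C. et al. (2020). Independent component analysis for compositional data. arXiv:2007.00456.

Nixon, M. P. et al. (2022). Scale reliant inference. arXiv:2201.03616.

Recke, C. O. and Hansen, N. R. (2026). Identifiability and estimation in continuous Lyapunov models. Preprint, cited from memory.

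Remien, C., Eckwright, M. and Ridenhour, B. (2021). Structural identifiability of the generalized Lotka–Volterra model for microbiome studies. *R. Soc. Open Sci.* 8.

Rubin, B. (2015). *Introduction to Radon Transforms*. Cambridge University Press.

Sato, K. and Yamazato, M. (1984). Operator-selfdecomposable distributions as limit distributions of processes of Ornstein–Uhlenbeck type. *Stochastic Process. Appl.*Shimizu, S., Hoyer, P., Hyvärinen, A. and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *J. Mach. Learn. Res.* 7.

van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.

Varando, G. and Hansen, N. R. (2020). Graphical continuous Lyapunov models. *Proc. UAI*.

Zhang, S., Wang, H. and Lin, W. (2023). CARE: large precision matrix estimation for compositional data. arXiv:2309.06985.
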